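# Can the eigenvectors of a magnetic polarizability tensor be recovered from its eigenvalues? With an application to object characterisation in metal detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Metal objects are often classified by the six eigenvalues of the real and imaginary parts of their magnetic polarizability tensor (MPT), regarded as functions of frequency. Distances between the eigenvectors of the two parts have been proposed as further features. We ask how much of this information is already contained in the six curves, when these are known exactly on a frequency band.

For every object, a dispersion relation recovers the Hoffman–Wielandt semi-metric of Ledger, Lionheart and Elgy from the six curves. For generic signatures with $m\ge5$ rank-one relaxation modes, and generic non-magnetic ones with $m\ge16$, the six curves determine the whole MPT up to one rotation. With any number of modes, and under a regularity condition, one more scalar curve leaves at most two possibilities, which the norm of the commutator distinguishes. These seven curves give uniqueness for an open dense set of objects, in the topology of uniform convergence of signatures. Examples show that the genericity and regularity assumptions cannot be dropped.

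**Keywords:** magnetic polarizability tensor; matrix commutator; Stieltjes function; inverse eigenvalue problem; metal detection.

**MSC Classification:** 35R30, 15A29, 30H15, 14P10.

## 1 Introduction

In the eddy current regime, the response of a small conducting object is described by a complex symmetric tensor $\mathcal M(\omega)=\tilde{\mathcal R}(\omega)+\mathrm i\,\mathcal I(\omega)$. Its dependence on the frequency $\omega$ is called the MPT spectral signature [1]. As the orientation of a hidden object is unknown, classifiers use rotation invariants, usually the eigenvalues of $\tilde{\mathcal R}$ and $\mathcal I$ or symmetric functions of them [2].

At a single frequency, these eigenvalues say nothing about the relative position of the two sets of eigenvectors. Ledger, Lionheart and Elgy [3] measure this position by two semi-metrics: $d_E^\pm$, based on the Hoffman–Wielandt inequality, and $d_C=\|[\tilde{\mathcal R},\mathcal I]\|$. They add an angle $d_{E,\theta}$, derived from the first, to the features of their classifier. Even the full relative position, known at each frequency, appears to leave out how the eigenvectors turn as the frequency changes.

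However, causality couples different frequencies. In this work, we ask whether the eigenvalue curves themselves determine the eigenvectors, up to the single rotation that can never be recovered. We obtain the following answers for exact data on a band.

- For every object, $d_E^\pm$ and $d_{E,\theta}$ are determined by the eigenvalue curves (Theorem 3.1).
- For a regular signature, as defined in Section 4, the eigenvalue curves and $\operatorname{tr}(\tilde{\mathcal R}^2\mathcal I)$ leave at most two signatures up to rotation. The value of $d_C$ at almost any one frequency selects between them (Theorem 4.4).
- For a generic signature with $m\ge5$ rank-one modes, or a generic non-magnetic one with $m\ge16$, the eigenvalue curves alone suffice (Theorem 5.4).
- In the topology of uniform convergence of signatures, the seven curves suffice for an open dense set of objects. For each $\epsilon>0$, the six curves determine the signature to within $\epsilon$ for an open dense set of objects (Theorem 6.1).

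We know of no earlier uniqueness result for these features. Our starting point is the modal expansion of Ledger and Lionheart [1], and the dispersion relation is the classical Kramers–Kronig argument applied to $\operatorname{tr}\mathcal M^2$. At a fixed frequency, recovering two symmetric matrices from the spectra of their linear combinations is the problem of definite determinantal representations of a plane curve [4, 5]. Lemma 4.3 is an elementary form of the known count for cubics. The continuation argument in Section 5 is similar in spirit to those used for generic global rigidity of frameworks [6].

The paper is arranged as follows. Section 2 fixes notation and Section 3 derives the dispersion relation. Sections 4 and 5 treat seven and six curves, respectively, and Section 6 applies the results to objects. Section 7 contains examples. An approximation lemma is proved in Appendix A.

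## 2 Notation and definitions

We use the following conventions.

- $\|A\|$ is the Frobenius norm, $[A,B]=AB-BA$, and $\lambda_i(A)$ are the eigenvalues of $A$.
- A complex symmetric $3\times3$ matrix is *derogatory* if it has an eigenspace of dimension at least two. These are the matrices $aI+uu^T$, and they form a variety of codimension two. A non-derogatory symmetric matrix commutes only with polynomials in itself, and so with no non-zero skew-symmetric matrix.
- *Generic* means outside a proper real algebraic subset.
- An *object* is a finite union of bounded Lipschitz regions, each with constant relative permeability $\mu_r>0$ and conductivity $\sigma\ge0$. We absorb the size parameter and $\mu_0$ into the geometry and $\sigma$.
- A *signature* is a function
$$M(z)=N-\int_{(0,\infty)}\frac{z}{z+\zeta}\,\mathrm d\Sigma(\zeta),\tag{1}$$
where $N$ is real symmetric and $\Sigma$ is a finite measure with real positive semi-definite values. We write $\mathcal M(\omega)=M(-\mathrm i\omega)=\tilde{\mathcal R}+\mathrm i\mathcal I$. By [1, Section 8], the MPT of every object has this form, with $\Sigma$ discrete and $N$ the magnetostatic tensor. A signature is *non-magnetic* if $N=0$.
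- $\mathcal S$ is the set of signatures, with the distance $\|M-M'\|_\infty=\sup_\omega\|\mathcal M(\omega)-\mathcal M'(\omega)\|$.
- $M$ and $M'$ are *equivalent* if $M'=QMQ^T$ for a constant $Q\in SO(3)$. Allowing $Q\in O(3)$ makes no difference.
- The *six curves* of $M$ are $\lambda_i(\tilde{\mathcal R}(\omega))$ and $\lambda_i(\mathcal I(\omega))$. The *seventh curve* is $\operatorname{tr}(\tilde{\mathcal R}^2\mathcal I)$.

A signature is holomorphic off $(-\infty,0]$ and satisfies $M(\bar z)=\overline{M(z)}$. It is bounded on the sector $|\arg z|\le3\pi/4$, where it has limits at $0$ and $\infty$. Traces of products of $\tilde{\mathcal R}$ and $\mathcal I$ are real analytic for $\omega>0$. Hence two signatures that have the same six, or seven, curves on an interval have them at all frequencies.

**Lemma 2.1.** *(a) We have $M_k\to M$ in $\mathcal S$ if and only if $M_k(x)\to M(x)$ for every $x\in[0,\infty]$. The convergence is then uniform on the above sector and locally uniform off $(-\infty,0]$.*

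*(b) If $M_k\to M$ and $M_k'$ has the six curves of $M_k$, then a subsequence of $M_k'$ converges to a signature with the six curves of $M$.*

*Proof.* Convergence in $\mathcal S$ gives convergence on $[0,\infty]$ by the maximum principle. In turn, this gives $N_k\to N$ and convergence of the total masses $N_k-M_k(\infty)$. Every weak limit point of $\Sigma_k$ on $[0,\infty]$ has the transform and the total mass of $\Sigma$, and so equals $\Sigma$. The kernels in (1) are bounded and equicontinuous in $\zeta$ on the sets considered, which proves (a).

For (b), $\operatorname{tr}\mathcal I$ determines $\operatorname{tr}\Sigma$. Thus $\operatorname{tr}\Sigma_k'=\operatorname{tr}\Sigma_k$ is bounded and tight, while $\|N_k'\|=\|N_k\|$. Weak compactness gives the result. ∎

## 3 A dispersion relation for the Hoffman–Wielandt semi-metric

The quantities $d_E^\pm(A,B)$ of [3] are the extreme values, over permutations $\pi$, of
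$$\pm\Big(\|A-B\|^2-\sum_i|\lambda_i(A)-\lambda_{\pi(i)}(B)|^2\Big).$$
The angle $d_{E,\theta}$ is obtained from them by a normalisation involving only eigenvalues. These quantities therefore depend on the eigenvectors only through $\operatorname{tr}(AB)$.

**Theorem 3.1.** *For any signature, let $p=\sum_i\big(\lambda_i(\tilde{\mathcal R})^2-\lambda_i(\mathcal I)^2\big)$. Then, for $\omega>0$,*
$$\operatorname{tr}\big(\tilde{\mathcal R}(\omega)\mathcal I(\omega)\big)=-\frac{\omega}{\pi}\int_0^\infty\frac{p(t)-p(\omega)}{t^2-\omega^2}\,\mathrm dt.\tag{2}$$
*Hence the six curves determine $d_E^\pm(\tilde{\mathcal R},\mathcal I)$ and, where it is defined, $d_{E,\theta}(\tilde{\mathcal R},\mathcal I)$.*

*Proof.* The function $f(t)=\operatorname{tr}M(-\mathrm it)^2$ is bounded and holomorphic in the upper half-plane. For real $t$, we have $f=p+2\mathrm i\operatorname{tr}(\tilde{\mathcal R}\mathcal I)$ and $f(-t)=\overline{f(t)}$. Integrating $f(t)/(t^2-\omega^2)$ along the real axis, indented at $\pm\omega$, gives
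$$2\,\mathrm{PV}\!\int_0^\infty\frac{p(t)}{t^2-\omega^2}\,\mathrm dt=-\frac\pi\omega\operatorname{Im}f(\omega).$$
Since $\mathrm{PV}\int_0^\infty(t^2-\omega^2)^{-1}\mathrm dt=0$, this is (2). ∎

**Remark 3.2.** Suppose that the object has a mirror plane, and that we know which eigenvalues $r_3$ of $\tilde{\mathcal R}$ and $j_3$ of $\mathcal I$ belong to its normal. If $\theta$ is the angle between the in-plane eigenvectors, then
$$\operatorname{tr}(\tilde{\mathcal R}\mathcal I)=r_3j_3+\tfrac12(r_1+r_2)(j_1+j_2)+\tfrac12(r_1-r_2)(j_1-j_2)\cos2\theta .$$
In this case, (2) also gives $d_C=|(r_1-r_2)(j_1-j_2)\sin2\theta|/\sqrt2$.

## 4 Recovery of the signature from seven curves

Let $W=\{z:\operatorname{Re}z>0,\ \operatorname{Im}z<0\}$, and let $D(z)$ be the discriminant of the characteristic polynomial of $M(z)$. We call $M$ *regular* if $D\not\equiv0$ and, for every $z\in W$, some linear combination of $M(z)$ and $M(-z)$ has three distinct eigenvalues. It is sufficient that $D(z)$ and $D(-z)$ have no common zero in $W$. The proof of Theorem 6.1 shows that regularity holds on an open dense set.

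### 4.1 Rotations that depend on frequency

We first show that the turning of the eigenvectors with frequency carries no independent information.

**Lemma 4.1.** *Let $M$ be regular and $M'\in\mathcal S$. Suppose that, for uncountably many $\omega>0$, there is $Q_\omega\in O(3)$ with $\mathcal M'(\omega)=Q_\omega\mathcal M(\omega)Q_\omega^T$. Then $M'$ is equivalent to $M$.*

*Proof.* Let $T,T'$ be holomorphic symmetric matrices with the same distinct eigenvalues near a point. They have holomorphic eigenvectors $\psi_i,\psi_i'$, normalised by $\psi_i^T\psi_i=\psi_i'^T\psi_i'=1$. The complex orthogonal solutions of $QTQ^T=T'$ are then exactly the eight holomorphic functions
$$Q=\sum_i\pm\psi_i'\psi_i^T.\tag{3}$$

*Continuation.* The matrices $M(z)$ and $M'(z)$ have the same characteristic polynomial for all $z$. Choose a condensation point $\omega_0$ of the given frequencies with $D(-\mathrm i\omega_0)\ne0$. One of the functions (3), for $T=M$, equals $Q_\omega$ at infinitely many frequencies accumulating at $\omega_0$. As $Q_\omega$ is real and $M(\mathrm i\omega)=\overline{M(-\mathrm i\omega)}$, the identity theorem gives
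$$Q(z)M(z)Q(z)^T=M'(z),\qquad Q(z)M(-z)Q(z)^T=M'(-z)\tag{4}$$
near $-\mathrm i\omega_0$. These relations persist under continuation in $W$.

Suppose that $Q$ has been continued along a path up to $z_0\in W$. Choose $T=\alpha M(z)+\beta M(-z)$ with distinct eigenvalues at $z_0$, and form $T'$ from $M'$ in the same way. By (4), $Q$ is one of the functions (3) for this pair, and so continues through $z_0$. The monodromy theorem now makes $Q$ holomorphic on $W$.

*Boundary values.* Let $z\ne0$ be a boundary point of $W$ with $D(z)\neq0$. By (3), $Q$ extends continuously to $z$. If $z>0$, the eigenvectors are real, and so is $Q(z)$. If $z$ is imaginary, conjugating the second relation in (4) shows that $Q^T\bar Q$ commutes with $M(z)$. Being orthogonal, it has eigenvalues $\pm1$. It is also Hermitian positive definite, so it equals $I$, and $Q(z)$ is again real. Thus $Q$ has operator norm one almost everywhere on $\partial W$.

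*Growth.* If $\mu_i$ are the eigenvalues of $M$, then
$$|\psi_i|^2=\|\psi_i\psi_i^T\|=\Big\|\prod_{j\ne i}\frac{M-\mu_jI}{\mu_i-\mu_j}\Big\|\le \mathrm{const}\,|D|^{-1/2}$$
on $W$, and likewise for $\psi_i'$. Hence $DQ$ is bounded.

The variable $s=-z^2$ maps $W$ onto the upper half-plane, and $D$ continues analytically across $\mathbb R\setminus\{0\}$. The singular factor in its canonical factorisation [7] is therefore $\exp(\mathrm ias-\mathrm ib/s)$, with $a,b\ge0$. Consequently
$$|D(z)|\le\mathrm{const}\,\exp(-a|z|^2-b|z|^{-2})\qquad\text{for }\arg z=-\pi/4 .$$
But $D$ is bounded and holomorphic on the half-plane bisected by this ray. Such a function cannot decay faster than exponentially along the ray unless it vanishes identically. So $a=0$ and, using the variable $1/z$, also $b=0$.

It follows that each entry of $Q$ is a bounded function divided by an outer function. Smirnov's maximum principle [7, Theorem 2.11] says that such a function is bounded by the essential supremum of its boundary values. Applying it to $u^*Qv$, for unit vectors $u,v$, shows that $Q$ has operator norm at most one on $W$. The same holds for $Q^{-1}=Q^T$. Hence $Q$ is unitary as well as orthogonal, and so is real. A real holomorphic function is constant. ∎

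**Remark 4.2.** If $M$ is regular and $[\tilde{\mathcal R},\mathcal I]=0$ on a band, then $M$ is diagonal in a fixed frame. To see this, repeat the proof with $Q$ the matrix whose rows are the $\psi_i^T$, replacing (4) by the statement that $QM(\pm z)Q^T$ are both diagonal.

### 4.2 The ambiguity at a fixed frequency

**Lemma 4.3.** *Let $A,B$ be real symmetric $3\times3$ matrices, where $A$ has distinct eigenvalues. The traces $\operatorname{tr}(A^jB^k)$ with $j+k\le3$ leave at most two possibilities for $(A,B)$, up to simultaneous rotation. These are distinguished by $c=\|[A,B]\|^2$, which is a root of a cubic $g$ whose coefficients depend continuously on the traces. For fixed $A$ and generic $B$, this root is simple.*

*Proof.* Take $A=\operatorname{diag}(a_1,a_2,a_3)$ with $a_1<a_2<a_3$, and put
$$d=(a_2-a_3,\ a_3-a_1,\ a_1-a_2),\qquad x=(b_{23}^2,\ b_{13}^2,\ b_{12}^2),\qquad y=b_{12}b_{13}b_{23}.$$
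The traces $\operatorname{tr}(A^jB)$ give the diagonal of $B$. The numbers $x,y$ then give $B$ up to conjugation by a diagonal matrix of signs.

The traces $\operatorname{tr}B^2$ and $\operatorname{tr}(AB^2)$ give $\sum x_i$ and $\sum a_ix_i$, and so confine $x$ to a line with direction $d$. Since $c=2\sum d_i^2x_i$ and $\sum d_i^3=3d_1d_2d_3>0$, we may use $c$ as an affine parameter on this line. The identity
$$2y=\det B-b_{11}b_{22}b_{33}+\sum_i b_{ii}x_i$$
makes $y$ an affine function of $c$ too. Thus $c$ determines the pair, and it is a root of $g=x_1x_2x_3-y^2$, which has positive leading coefficient.

The functions $x_1$ and $x_3$ are decreasing. Let $c_1\le c_2$ be their zeros, so that admissible values satisfy $c\le c_1$. Suppose that there are three distinct admissible roots. Then all roots are simple, and $g>0$ beyond the largest. As $g(c_1)\le0$ and $g(c_2)\le0$, both $c_1$ and $c_2$ must equal the largest root. Then $y$ vanishes there as well, so that root is double, a contradiction.

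Finally, $g'(c)$ is a non-zero multiple of $d_1x_2x_3+d_2x_1x_3+d_3x_1x_2-y\sum b_{ii}d_i$, which is a non-zero polynomial in $B$. ∎

**Theorem 4.4.** *Let $M$ be regular. The signatures with the same seven curves as $M$ form at most two equivalence classes. If there are two, their values of $d_C(\tilde{\mathcal R},\mathcal I)$ differ at all $\omega>0$ outside a discrete set.*

*Proof.* Let $M'$ have the seven curves of $M$. Since
$$\operatorname{Im}\operatorname{tr}\mathcal M^3=3\operatorname{tr}(\tilde{\mathcal R}^2\mathcal I)-\operatorname{tr}\mathcal I^3,$$
the bounded holomorphic function $\operatorname{tr}M^3-\operatorname{tr}M'^3$ is real on the imaginary axis. It is therefore constant, and it vanishes at $z=0$. Taking real parts shows that $\operatorname{tr}(\tilde{\mathcal R}\mathcal I^2)$ is the same for both signatures.

Together with Theorem 3.1, this shows that all traces $\operatorname{tr}(\tilde{\mathcal R}^j\mathcal I^k)$ with $j+k\le3$ agree. By continuation, every combination $\alpha M(z)+\beta M(-z)$ has the same eigenvalues as its counterpart for $M'$. In particular, $M'$ is regular.

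If $D(-\mathrm i\omega)\ne0$, then $A=\mathcal I+t\tilde{\mathcal R}$ has distinct eigenvalues for some real $t$, and Lemma 4.3 applies with $B=\tilde{\mathcal R}$. Among any three signatures with the given curves, some two are thus related by a rotation at uncountably many frequencies. They are equivalent by Lemma 4.1.

If two of the signatures have equal $d_C$ on a non-discrete set, then $d_C^2$ agrees identically by analyticity. Lemmas 4.3 and 4.1 again make them equivalent. ∎

The proof also shows that the seventh curve can be replaced by the eigenvalues of the complex matrix $\mathcal M$.

## 5 Recovery of the signature from six curves

A simple relaxation mode contributes a matrix of rank at most one to $\Sigma$. Fix distinct $\zeta_1,\dots,\zeta_m>0$ and consider
$$M(z)=N-\sum_{n=1}^m\frac{z}{z+\zeta_n}\frac{P_n}{\zeta_n},\qquad P_n=v_nv_n^T,\quad v_n\in\mathbb R^3\setminus\{0\}.\tag{5}$$
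In the *general family* $N$ is free, and in the *non-magnetic family* $N=0$.

Put $s=\omega^2$, $s_n=-\zeta_n^2$ and $J=\mathcal I/\omega$. Put $L=\tilde{\mathcal R}$ in the general family and $L=-\tilde{\mathcal R}/s$ in the non-magnetic family. Both $J$ and $L$ have the form
$$H(s)=C+\sum_n\frac{c_nP_n}{s-s_n}.\tag{6}$$
For $J$, we have $c_n=1$ and $C$ is absent. For the general $L$, we have $c_n=\zeta_n$, and $C=M(\infty)$ is free. For the non-magnetic $L$, we have $c_n=\zeta_n^{-1}$ and $C$ is absent.

The six curves determine $\operatorname{tr}\Sigma$, the eigenvalues of the residues of $J$, and the eigenvalues of $N$. Any signature with the six curves of (5) therefore belongs to the same family.

Let $X$ be the connected manifold of the parameters $(C,P_n)$, or $(P_n)$. Let $F$ be the polynomial map on $X$ that lists the partial fraction coefficients of $\operatorname{tr}L^j$ and $\operatorname{tr}J^j$ for $j=1,2,3$. We must show that a generic fibre of $F$ is one orbit of $SO(3)$. Since $\operatorname{tr}P_n$ and $\operatorname{tr}C^2$ are entries of $F$, we have:

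**(P)** If $F(x_k)\to F(x)$ with $x\in X$, then $x_k$ has a subsequence converging in $X$.

### 5.1 Infinitesimal uniqueness

Call $x\in X$ *rigid* if its stabiliser is trivial and $\ker\mathrm dF_x$ is the tangent space of its orbit. Call (6) *non-degenerate* if:

1. $H(s)$ is non-derogatory for all complex $s\notin\{s_n\}$;
2. for each $n$, the constant term $H_n$ of $H$ at $s_n$ has a non-scalar compression to $v_n^\perp$;
3. $C$, or $\sum c_nP_n$ when $C$ is absent, has distinct eigenvalues.

**Lemma 5.1.** *If $H$ is non-degenerate, every first order variation $\dot H$ of its parameters that preserves $\operatorname{tr}H^j$, $j=1,2,3$, has the form $[K,H]$ with $K$ constant, real and skew-symmetric.*

*Proof.* For real $s\notin\{s_n\}$, the matrix $H(s)$ has distinct eigenvalues, and $\dot H(s)$ has zero diagonal in its eigenbasis. So $\dot H=[K(s),H]$ for a unique skew-symmetric $K(s)$, which is real and rational in $s$. At a pole of $K$ outside $\{s_n\}$, the leading coefficient would commute with $H(s)$, contrary to condition 1.

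Next, $\operatorname{tr}\dot P_n=0$, so $\dot P_n=[K_n,P_n]$ for a constant skew-symmetric $K_n$. Hence $[K-K_n,H]$ is regular at $s_n$. Suppose that $K-K_n=t^{-k}(K'+tK''+\cdots)$, with $t=s-s_n$, $k\ge1$ and $K'\ne0$. Then
$$[K',P_n]=0,\qquad [K',H_n]+c_n[K'',P_n]=0.$$
The first equation gives $K'v_n=0$. Compressing the second to $v_n^\perp$ shows that the compression of $H_n$ commutes with a quarter turn, contrary to condition 2.

Thus $K$ is a polynomial. If its degree were positive, its leading coefficient would commute with the matrix in condition 3. ∎

**Lemma 5.2.** *(a) For fixed $P_n$, the function (6) is non-degenerate for generic $C$.*

*(b) If $C$ is absent and $m\ge3$, it is non-degenerate for generic $v_n$.*

*(c) The non-rigid points have codimension at least two in $X$, provided that $m\ge5$ in the general family or $m\ge16$ in the non-magnetic family.*

*Proof.* (a) For each $s$, the complex $C$ for which $H(s)$ is derogatory form a variety of codimension two. Their union over $s\in\mathbb C$ lies in a hypersurface. Conditions 2 and 3 clearly hold for generic $C$.

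(b) Let $V=(v_1,\dots,v_m)$. The algebraic cone $\{V\in\mathbb C^{3\times m}:VV^T\text{ is derogatory}\}$ has codimension at least two, because it meets the plane
$$v_1=(a,b,0),\qquad v_2=(0,2a,2b),\qquad v_3=\dots=v_m=0$$
only at the origin. Indeed, at other points of this plane $VV^T$ has rank two. It could then be derogatory only if the Gram matrix of $v_1,v_2$ were scalar, which forces $a=b=0$. Rescaling the columns, condition 1 fails in codimension at least two for each $s$, and hence holds generically.

Condition 3 fails in codimension at least two for the same reason. So does condition 2, whose failure is the equation $\sum_{k\ne n}c_kw_k^2/(s_n-s_k)=0$. Here $w_k\in\mathbb C$ represents the projection of $v_k$ on $v_n^\perp$.

(c) A non-trivial stabiliser requires each $v_n$ to be parallel or perpendicular to one axis. This has codimension at least $m-2$. It remains to consider $\ker\mathrm dF$.

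In the general family, the kernel is tangent to the orbit if $L$ is non-degenerate. The same is true if $J$ is non-degenerate and $I,P_1,\dots,P_m$ span the symmetric matrices. For then, after subtracting a rotation, $\dot P_n=0$. The equations $\operatorname{tr}\dot C=\operatorname{tr}(L\dot C)=0$ now give $\dot C=0$. The second criterion involves only the $v_n$, and holds generically for $m\ge5$. For each choice of the $v_n$, the first holds for generic $C$. Hence both fail only in codimension at least two.

In the non-magnetic family, it suffices that one of $J,L$ is non-degenerate. By the proof of (b), we need only consider the failure of condition 1 for both. Fix complex $s,s'$ and put $\alpha_n=(s-s_n)^{-1}$ and $\beta_n=\zeta_n^{-1}(s'-s_n)^{-1}$. Consider the map that sends $V\in\mathbb C^{3\times m}$ to the trace-free parts of $J(s)$ and $L(s')$. At a critical point, there is a non-zero pair $(Y_1,Y_2)$ of trace-free symmetric matrices with
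$$(\alpha_nY_1+\beta_nY_2)v_n=0\quad\text{for all }n.$$
For a given pair, $\alpha_nY_1+\beta_nY_2$ vanishes for at most three $n$, since prescribing $\beta_n/\alpha_n$ is a cubic equation for $\zeta_n$. The pairs form a projective space of dimension nine. So the critical points have codimension at least $(m-3)-9\ge4$.

It follows that $J(s)$ and $L(s')$ are both derogatory only in codimension at least four. Taking the union over $(s,s')\in\mathbb C^2$, and then real points, proves (c). ∎

### 5.2 Global uniqueness

Call a rigid point *good* if its fibre is its orbit. Near a rigid point, $F$ is injective modulo rotations. By (P), the good points therefore form an open set.

**Lemma 5.3.** *Good points exist for every $m\ge1$ in the general family and every $m\ge3$ in the non-magnetic family.*

*Proof.* In the general family with $m=1$, the map $F$ gives the eigenvalues of $C$ and the numbers $v_1^TC^jv_1$ for $j=0,1,2$. Generically, these give the squared coordinates of $v_1$ in the eigenbasis of $C$, and hence the orbit.

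In the non-magnetic family with $m=3$, let $g_{nk}=v_n^Tv_k$. The diagonal entries are known. For two points of one fibre, let $y_{nk}$ be the difference between their values of $g_{nk}^2/(s_n-s_k)$. The residues of $\operatorname{tr}J^2$ give $y_{12}=y_{23}=y_{31}$. Those of $\operatorname{tr}L^2$ give $y_{12}/(\zeta_1\zeta_2)=y_{23}/(\zeta_2\zeta_3)$. So all the $y_{nk}$ vanish. As $\det J$ gives $\det(g_{nk})$, the product $g_{12}g_{23}g_{31}$ is also known. This determines the Gram matrix up to the signs of the $v_n$, and hence the orbit.

In both cases, generic points are rigid by Lemmas 5.1 and 5.2(a),(b).

Now let $x$ be good for $m$ modes, and put $A=L(s_{m+1})$ and $B=J(s_{m+1})$. After a small change of $x$, we may assume that $A$ has distinct eigenvalues and shares no eigenvector with $B$. In the general family, this holds because $C$ is free and $B$ is generically non-scalar.

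In the non-magnetic family, these conditions are Zariski open in $V$. It is enough to check them for generic $v_1,v_2,v_3$, with the other vectors zero. Lemma 5.2(b) gives distinct eigenvalues. If $e$ were a common eigenvector, exactly one product $v_n^Te$ would be non-zero, because the $\zeta_n$ are distinct. That $v_n$ would be parallel to $e$ and orthogonal to the other two vectors, which is not generic.

Choose a unit vector $u$ with non-zero coordinates in the eigenbasis of $A$, such that $u^TBu$ changes whenever exactly one coordinate is negated. This is possible because no eigenvector of $A$ is an eigenvector of $B$. On rank-one orthogonal projections $\Pi$, the map
$$\Pi\mapsto(\operatorname{tr}\Pi A,\ \operatorname{tr}\Pi A^2,\ \operatorname{tr}\Pi B)$$
is then an immersion at $uu^T$, and takes its value there nowhere else.

Add a mode $P_{m+1}=\tau\Pi$ to a variable point $x'$. Let $\Phi_\tau(x',\Pi)$ list the entries of $F$ that belong to the old poles and the constant terms, together with $\tau^{-1}$ times the residues at $s_{m+1}$. This is polynomial in $(\tau,x',\Pi)$. At $\tau=0$ it consists of $F(x')$ and non-zero multiples of
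$$\operatorname{tr}\big(\Pi L(s_{m+1})^j\big),\qquad\operatorname{tr}\big(\Pi J(s_{m+1})^j\big),\qquad j=0,1,2 .$$
Modulo rotations, $\Phi_0$ is thus an immersion at $(x,uu^T)$, and takes its value there nowhere else. For small $\tau$, the map $\Phi_\tau$ is an injective immersion on a fixed neighbourhood of that point.

Every point in the fibre of $(x,\tau uu^T)$ has the same $\tau$, $\operatorname{tr}P_n$ and $\operatorname{tr}C^2$. Its coordinates $(x',\Pi)$ lie in a fixed compact set, and so lie in that neighbourhood once $\tau$ is small. Hence $(x,\tau uu^T)$ is good. ∎

**Theorem 5.4.** *Fix distinct $\zeta_1,\dots,\zeta_m>0$. Let $M$ be a generic member of the general family with $m\ge5$, or of the non-magnetic family with $m\ge16$. Then every signature with the six curves of $M$ is equivalent to $M$.*

*Proof.* Let $d=\dim X$, and let $Z$ be the closed semi-algebraic set of non-rigid points. By Lemma 5.2, $\dim Z\le d-2$. Points with finite stabiliser have three-dimensional orbits. Points with infinite stabiliser have all $v_n$ parallel, which has codimension $2m-2\ge5$. Hence $\dim F(Z)\le d-5$.

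The fibres of $F$ outside $Z$ are three-dimensional, so $Z'=F^{-1}(F(Z))$ has dimension at most $d-2$. It is closed by (P). Therefore $X'=(X\setminus Z')/SO(3)$ is a connected real analytic manifold, on which $F$ is an analytic immersion.

Let $U$ be the set of $x\in X'$ for which there is $x'\ne x$ in $X'$ such that $F(x')=F(x)$ and the germs of $F$ at $x$ and $x'$ have the same image. This set is open.

To see that it is closed, let $x_k\to x$ with $x_k\in U$. By (P), a subsequence of the partners $x_k'$ converges to some $x'\in X'$, and $x'\ne x$ by local injectivity. Suitable neighbourhoods of $x$ and $x'$ map onto connected closed analytic submanifolds of a small ball about $F(x)$. These share a relatively open piece, so they coincide, and $x\in U$.

By Lemma 5.3, there is a non-empty open set of good points, which $U$ does not meet. Hence $U$ is empty.

The set of points of $X$ whose fibre contains more than one orbit is semi-algebraic. Suppose that it has an interior point. By semi-algebraic choice [8], we could select a second orbit continuously on some open subset of $X\setminus Z'$. The image of one germ of $F$ would then lie in the image of another, and the two would coincide because their dimensions are equal. This contradicts $U=\emptyset$. So the set has empty interior, and lies in a proper algebraic subset. ∎

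## 6 An application to object characterisation

Conducting objects generally have infinitely many modes. We give the set of objects the topology induced by the distance between their signatures. By Lemma A.1, their signatures are dense in $\mathcal S$, and those of non-magnetic objects are dense in $\{N=0\}$.

**Theorem 6.1.** *(a) Let $\epsilon>0$. For an open dense set of objects, every signature with the same six curves lies within distance $\epsilon$ of a rotation of the object's signature. The same holds within the non-magnetic objects.*

*(b) For an open dense set of objects, every signature with the same seven curves is equivalent to the object's signature.*

*Proof.* It suffices to find open dense sets in $\mathcal S$, or in $\{N=0\}$. Any $\Sigma$ can be approximated weakly by a sum of at least sixteen rank-one atoms at distinct points. So the signatures covered by Theorem 5.4 are dense.

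(a) Consider the signatures that share their six curves with some signature at distance at least $\epsilon$ from all their rotations. This set is closed by Lemma 2.1(b), and it contains none of the signatures covered by Theorem 5.4. Its complement is the required set.

(b) Let $M_0$ be a member of the general family covered by Theorem 5.4, with $J$ non-degenerate. For almost every $C$, the following also hold.

1. $M_0(x)$ has distinct eigenvalues for all $x\in[0,\infty]$. This is because repeated eigenvalues have codimension two and $x$ is a single parameter.
2. $L(s)$ has distinct eigenvalues at each of the finitely many $s\notin\{s_n\}$ where $J(s)$ does not.
3. The root in Lemma 4.3 is simple for $A=\mathcal I(1)$ and $B=\tilde{\mathcal R}(1)$.

Such $M_0$ are dense, and we show that the conclusion holds in a neighbourhood of each.

By property 1 and Lemma 2.1(a), the discriminants of nearby signatures have no zero in a fixed neighbourhood of $[0,\infty]$ in $\overline W\cup\{\infty\}$. The rest of $W$ lies in a compact subset of the lower half-plane. There, $M_0(z)$ and $M_0(-z)$ have the same span as $L(-z^2)$ and $J(-z^2)$. By property 2 and locally uniform convergence, all nearby signatures are regular.

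Suppose that $M_k\to M_0$, and that $M_k'$ has the seven curves of $M_k$ but is not equivalent to it. Along a subsequence, $M_k'$ converges to a rotation of $M_0$, by Lemma 2.1(b) and Theorem 5.4. For large $k$ and $\omega$ near $1$, the two values of $d_C^2$ are roots of the same cubic, and both are close to the simple root in property 3. They are therefore equal on an interval, which contradicts Theorem 4.4. ∎

**Remark 6.2.** Objects that are close in this topology need not be close in shape, and those constructed in Appendix A have several widely separated components. Theorem 6.1 does not assert uniqueness for a particular shape, or genericity within a restricted class of shapes.

## 7 Illustrative examples

The following examples lie in $\mathcal S$, and so are limits of signatures of objects.

**Example 7.1 (two classes can occur).** For $q=1,2$, let $\rho=\sqrt{3/q}$ and
$$A=\operatorname{diag}(1,0,-1),\qquad B_q=\begin{pmatrix}0&\rho&q\\ \rho&0&\rho\\ q&\rho&0\end{pmatrix},\qquad M_q(z)=B_q-\frac{z}{z+1}(A+I).$$
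Both signatures are regular, since $A+I$ has distinct eigenvalues. In both cases
$$\det(wI-xA-yB_q)=w^3-(x^2+7y^2)w-6y^3,$$
so the seven curves agree. However, $\|[A,B_1]\|^2=20$ and $\|[A,B_2]\|^2=38$.

By Lemma A.1, there are pairs of objects whose seven curves are arbitrarily close, while $d_C^2$ at $\omega=1$ is close to $5$ for one and $19/2$ for the other. Thus, unlike $d_E^\pm$, the semi-metric $d_C$ is not a continuous function of the eigenvalue curves on $\mathcal S$.

**Example 7.2 (six curves need not determine the seventh).** Let
$$f_1=\frac{z+1/2}{z+2},\quad f_2=\frac{z+4}{z+1},\quad a=\frac{f_1+f_2}{2},\quad b=\frac{f_1-f_2}{\sqrt2},\quad T=\begin{pmatrix}a&0&b\\0&-a&0\\b&0&0\end{pmatrix},$$
and $G=\operatorname{diag}(1,1,-2)$. Put $M_\pm=hI+T\pm G$, where $h=k\big((z+1)^{-1}+(z+2)^{-1}\big)$. For large $k$ the residues are positive definite, so $M_\pm\in\mathcal S$.

The imaginary parts of $\mathcal M_\pm$ coincide. We have $\operatorname{tr}(TG)=0$ and
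$$\operatorname{tr}(T+G)^3-\operatorname{tr}(T-G)^3=12(f_1f_2-1),$$
and these identities also hold with $f_1,f_2$ replaced by their real parts. On the imaginary axis $\operatorname{Re}f_1\operatorname{Re}f_2=1$, so the six curves agree. Since $f_1f_2\not\equiv1$, the functions $\operatorname{tr}M_\pm^3$ differ. By the proof of Theorem 4.4, so do the seventh curves.

**Example 7.3 (regularity is needed).** Let $f=\prod_{j=1}^4(z+j)^{-1}$ and $h=k\sum_{j=1}^4(z+j)^{-1}$, with $k$ large. Put
$$M=hI+f\begin{pmatrix}z^4+1&0&0\\0&-z^4-1&0\\0&0&0\end{pmatrix},\qquad M'=hI+f\begin{pmatrix}z^4-1&2z^2&0\\2z^2&1-z^4&0\\0&0&0\end{pmatrix}.$$
At $z=-\mathrm i\omega$, the two displayed matrices are real and have the same eigenvalues. So $\mathcal M$ and $\mathcal M'$ are related by a rotation at each frequency, and both commutators vanish identically. Yet the eigenvectors of $M$ are fixed, while those of $M'$ turn with $\omega$. Regularity fails at $z=e^{-\mathrm i\pi/4}$.

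## 8 Conclusion

For exact spectral data, the angle $d_{E,\theta}$ is a function of the eigenvalue curves for every object. The features $\operatorname{tr}(\tilde{\mathcal R}^2\mathcal I)$ and $d_C$ are not, in general. Together with the eigenvalue curves, they determine every regular signature up to one rotation. For generic signatures with finitely many rank-one modes, and at least as many as stated in Theorem 5.4, the eigenvalue curves alone determine the eigenvectors at all frequencies.

These are uniqueness results, and we have not obtained error estimates for finitely many noisy samples. In that setting, a feature that is redundant in principle may still help a classifier. We also leave open whether the six curves give exact uniqueness for a generic homogeneous connected object.

## Appendix A Approximation of signatures by objects

Thin wire loops are a classical model for single relaxation modes [9], and well separated objects are studied in [10]. We include a proof of the statement needed above.

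**Lemma A.1.** *The signatures of objects are dense in $\mathcal S$. Those of objects with $\mu_r=1$ are dense in $\{N=0\}$.*

*Proof.* For an object $B$, a vector $e\in\mathbb R^3$ and $x\ge0$, the transmission problems of [1], with $\mathrm i\omega$ replaced by $-x$, are the Euler equations for
$$e^TM(x)e=\int_B(1-\mu_r^{-1})|e|^2-\inf_aE_x(a),$$
where
$$E_x(a)=\int_{\mathbb R^3}\mu_r^{-1}|\nabla\times a|^2+2\int_B(\mu_r^{-1}-1)\,e\cdot\nabla\times a+x\inf_\phi\int_B\sigma\big|a+\tfrac12e\times\xi-\nabla\phi\big|^2 .$$
Here $a\in\dot H^1(\mathbb R^3)^3$, and $\mu_r=1$ outside $B$. For $x=\infty$, the last term becomes a constraint. By Lemma 2.1(a), it suffices to prove convergence at each $x\in[0,\infty]$.

*Sums.* As two objects are moved apart, the infimum tends to the sum of their separate infima. For the upper bound, add compactly supported approximate minimisers, noting that translation changes $e\times\xi$ by a gradient. For the lower bound, take divergence-free minimisers, which are bounded in $\dot H^1$. Pass to weak limits about each object, and use lower semicontinuity on large disjoint balls.

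The closure of the set of signatures of objects is thus closed under addition. It is also invariant under rotations. Scaling lengths and conductivities shows that it is invariant under $M(z)\mapsto rM(z/\zeta)$ for $r,\zeta>0$.

*Constants.* Non-conducting spheres give multiples of $I$ of either sign. A non-conducting permeable spheroid with axis $n$ gives $aI+bnn^T$ with $b\ne0$ [2, Section 3.3]. These generate every constant $N$.

*Modes.* Take a torus of tube radius $t$ about the unit circle in the plane $\xi_3=0$. Let $\mu_r=1$, $\ell=\log(1/t)$ and $\sigma=2/(t^2\ell)$. By symmetry, $M$ is diagonal and $M_{11}=M_{22}$.

For $e=e_1$, the field $\frac12e\times\xi$ differs from $-\xi_3e_2$ by a gradient. Cutting off $\xi_3e_2$ at distance $2t$ from the circle gives $M_{11}=O(t^2)$.

For $e=e_3$, put $a_0=\frac12e_3\times\xi$. Let $\chi$ equal one on the torus and decrease logarithmically with distance from the circle, reaching zero at distance $1/2$. Then
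$$E_x(-c\chi a_0)\le(\pi^2+o(1))\,\ell^{-1}\big(c^2+x(1-c)^2\big).$$
For a lower bound, let $j$ be the uniform unit current around the torus, and put $\Phi=\int j\cdot a$. Its self-inductance is $\ell+O(1)$. Also $\int|j|^2/\sigma=\ell$ and $\int j\cdot a_0=\pi+o(1)$. The Cauchy–Schwarz inequality gives
$$E_x(a)\ge(1-o(1))\,\ell^{-1}\big(\Phi^2+x(\Phi+\pi+o(1))^2\big).$$
Minimising over $c$ and $\Phi$ shows that $\ell\pi^{-2}M(x)\to-\frac{x}{x+1}e_3e_3^T$ as $t\to0$, including at $x=\infty$.

Hence every signature (5) is a limit of signatures of objects, with $\mu_r=1$ if $N=0$. The signatures (5) are dense, which completes the proof. ∎
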